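# Multirate Inertial Viscosity Algorithms and Optimal Rates for Countable Families of Forward–Backward Operators, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which rates of order $1/N$ are attainable for a countable family of forward–backward operators $S_i$ with a common fixed point in an infinite-dimensional Hilbert space. Each call returns function values, a gradient and a proximal point for one member of the family. We prove that a deterministic method can guarantee $\|x-S_ix\|\le Cc_iR/N$ for all $i$ after $N$ calls, where $R$ is the initial distance to the common fixed points, if and only if $\sum_i1/c_i<\infty$. The rates are attained by a strongly convergent inertial viscosity algorithm in which each operator has its own inertial parameter. We also find the optimal deterministic number of calls for affine nonexpansive families whose two smallest tolerances are equal, and for minimizing a maximum of smooth or Lipschitz convex functions over a ball. For $m$ Lipschitz functions and normalized accuracy $\varepsilon$, this number is of order $\varepsilon^{-2}+m\varepsilon^{-1}$.

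*Key words and phrases:* common fixed point, inertia, viscosity, forward–backward splitting, oracle complexity.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and write $F(S)$ for the fixed point set of a mapping $S$. Given nonexpansive mappings $S_1,S_2,\dots$ on $\mathcal H$, the common fixed point problem asks for a point of $\Gamma:=\bigcap_iF(S_i)$.

To speed up the Mann iteration, Dong, Cho and Rassias [9] used two extrapolations of the form

$$t_n+\theta_n(t_n-t_{n-1}).\tag{1.1}$$

Gebregiorgis, Kumam and Seangwattana [10] introduced a scheme with three such extrapolations. They also combined inertia with Moudafi's viscosity method [16] for countable families, and applied that algorithm to forward–backward operators. They give no rates of convergence.

For one nonexpansive mapping, the optimal residual after $N$ evaluations is of order $1/N$ [15, 19]. A countable family raises a further difficulty, because infinitely many operators must share $N$ evaluations. Strongly convergent methods for such families are known [8, 20]. We are not aware of one that gives every member the rate $1/N$ when all evaluations are counted.

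The purpose of this paper is to find all such rates for forward–backward families. Under the access described in Definition 2.2, and in infinite dimension, the bounds

$$\|x-S_ix\|\le C\,\frac{c_i\operatorname{dist}(u,\Gamma)}{N}\qquad\text{for all }i\tag{1.2}$$

can be guaranteed by a deterministic method with starting point $u$ and $N$ calls **if and only if $\sum_i1/c_i<\infty$**. Thus $c_i=i\log^2(i+1)$ is attainable and $c_i=i\log(i+1)$ is not. Our algorithm takes the use of several extrapolations in [10] to its limit: an operator called once in every $p$ steps is evaluated at a point (1.1) with $\theta_n$ tending to $p$.

A second algorithm treats nonsmooth convex inequalities. It minimizes the maximum of $m$ convex $1$-Lipschitz functions over a unit ball with $O(\varepsilon^{-2}+m\varepsilon^{-1})$ calls, which is optimal among deterministic methods. The best previous deterministic bound known to us is the $O(m\varepsilon^{-2})$ of the subgradient method; see [5, §1.1]. Randomized methods need $O(\varepsilon^{-2}+m\varepsilon^{-2/3})$ calls up to logarithmic factors [1, 5].

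Several ingredients come from earlier work.

- Projection onto shrinking sets is used in [8, 20], and the search over levels comes from [14].
- When all periods equal one, Algorithm 1 is essentially an accelerated level method [7, 12].
- Separate gradient counts for two summands are obtained by sliding in [13].
- The steering rule of Algorithm 3 is inspired by Blackwell's approachability [4].
- For equal tolerances, our lower bound is essentially that of Woodworth and Srebro [21]. That case only shows that a nondecreasing sequence $c_i$ must grow at least linearly. To reach $\sum1/c_i$, we construct a partition of unity on all time scales at once, using a moment estimate of John–Nirenberg type [11].

Section 2 fixes the model and collects known facts. Section 3 contains the algorithms and the lower bound. Applications are given in Section 4, and Section 5 concludes.

## 2. Preliminaries

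**Definition 2.1.** A *forward–backward family* consists of operators

$$S_i=\operatorname{prox}_{\psi_i}(I-\nabla\varphi_i)$$

with $\Gamma\ne\emptyset$. Here $\varphi_i:\mathcal H\to\mathbb R$ is convex with $2$-Lipschitz gradient, and $\psi_i$ is proper, convex and lower semicontinuous.

Any step size $c\in(0,2/L]$, for an $L$-Lipschitz gradient, is covered by multiplying both functions by $c$. Projections, proximal mappings and gradient-projection operators are special cases.

**Definition 2.2.** A *call* to index $i$ evaluates $\varphi_i$ and $\nabla\varphi_i$ at a chosen point. It then evaluates $\operatorname{prox}_{\gamma\psi_i}$ at a chosen point, for a chosen $\gamma>0$, together with the value of $\psi_i$ at the result. A *deterministic method* chooses each call, and its output, as an arbitrary function of the starting point and the previous answers. Only calls are counted.

Throughout, $u$ denotes the starting point or anchor, and $\pi(x):=\|x-u\|^2$. Let

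$$B_z:=\{y:\langle y-u,y-z\rangle\le0\}$$

be the ball with diameter $[u,z]$.

**Lemma 2.1.** *Let $Q\supset Q'$ be nonempty closed convex sets, $x=P_Qu$ and $x'=P_{Q'}u$. Then $x\in B_z$ for every $z\in Q$, and*

$$\|x'-x\|^2\le\pi(x')-\pi(x).\tag{2.1}$$

*Proof.* Both statements follow from $\langle u-x,z-x\rangle\le0$ for $z\in Q$. ∎

**Lemma 2.2** ([2]).

1. *If $g$ is convex with $L$-Lipschitz gradient, then*
$$\tfrac1{2L}\|\nabla g(x)-\nabla g(y)\|^2\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\tfrac L2\|x-y\|^2.$$
2. *If $\psi$ is proper, convex and lower semicontinuous, then $x\mapsto\min_p\{\psi(p)+\frac12\|p-x\|^2\}$ is convex and has the $1$-Lipschitz gradient $I-\operatorname{prox}_\psi$.*
3. *Each $S_i$ in Definition 2.1 is nonexpansive, and $F(S_i)=\operatorname{Argmin}(\varphi_i+\psi_i)$.*
4. *If $S$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $y\in F(S)$.*

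**Lemma 2.3** ([3, 6]). *Let $\Phi=\varphi_i+\psi_i$ be as in Definition 2.1. Then $n\ge1$ steps of FISTA with step size $1/2$, started at $u$, use $n$ calls and give a point $z$ with*

$$\Phi(z)-\min\Phi\le4\operatorname{dist}(u,\operatorname{Argmin}\Phi)^2/n^2.$$

## 3. Main results

### 3.1. Multirate inertial algorithm for smooth convex inequalities

Let $g_i$, for $i$ in a finite set $I$, be convex functions with $L_i$-Lipschitz gradients.

---

**Algorithm 1: Multirate Inertial Algorithm**

**Initialization:** Take a closed convex set $Q_0\ni u$, a positive integer $T$, and positive integers $p_i$ dividing $T$. Put $x_0=w_0=u$.

**Iterative steps:** For $k=0,\dots,T-1$, let $I_k=\{i\in I:p_i\text{ divides }k\}$ and compute

$$\begin{cases}
y_{i,k}=w_k+\alpha_{i,k}(x_k-w_k),\qquad \alpha_{i,k}=1-\dfrac{k^2}{(k+p_i)^2}\qquad(i\in I_k),\\[4pt]
Q_{k+1}=\{z\in Q_k:\ g_i(y_{i,k})+\langle\nabla g_i(y_{i,k}),z-y_{i,k}\rangle\le0\ \text{ for all }i\in I_k\},\\[4pt]
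x_{k+1}=P_{Q_{k+1}}u,\\[4pt]
w_{k+1}=\dfrac{k^2w_k+(2k+1)x_{k+1}}{(k+1)^2}.
\end{cases}\tag{3.1}$$

Stop early if $Q_{k+1}=\emptyset$.

---

**Theorem 3.1.** *Algorithm 1 evaluates $g_i$ and $\nabla g_i$ at most $n_i:=T/p_i$ times. Every $z\in Q_0$ with $g_i(z)\le0$ for all $i\in I$ belongs to every $Q_k$. If the algorithm does not stop early, then $w_T\in Q_0$, $w_T\in B_z$ for every such $z$, and*

$$g_i(w_T)\le\frac{2L_i\|x_T-u\|^2}{n_i^2}\qquad(i\in I).\tag{3.2}$$

*Proof.* A convex function lies above its linearizations, so such a point $z$ is never removed. The point $w_T$ is a convex combination of $x_1,\dots,x_T$. Hence it lies in $Q_0$ and, by Lemma 2.1, in $B_z$.

Fix $i$ and a multiple $k<T$ of $p_i$. Put $l=k+p_i$ and $\alpha=\alpha_{i,k}$, and let $\lambda$ be the linearization of $g_i$ at $y_{i,k}$. By (3.1),

$$w_l=(1-\alpha)w_k+\alpha\tilde x,\qquad w_l-y_{i,k}=\alpha(\tilde x-x_k),$$

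where $\tilde x$ is a convex combination of $x_{k+1},\dots,x_l$.

These points all belong to $Q_{k+1}$, so $\lambda(\tilde x)\le0$. By (2.1), $\|\tilde x-x_k\|^2\le\pi(x_l)-\pi(x_k)$. Lemma 2.2(1) now gives

$$g_i(w_l)\le\lambda(w_l)+\frac{L_i}2\alpha^2\|\tilde x-x_k\|^2\le(1-\alpha)g_i(w_k)+\frac{L_i}2\alpha^2\big(\pi(x_l)-\pi(x_k)\big).$$

Since $l\alpha=p_i(k+l)/l\le2p_i$, multiplication by $l^2$ yields

$$l^2g_i(w_l)\le k^2g_i(w_k)+2L_ip_i^2\big(\pi(x_l)-\pi(x_k)\big).$$

Summing over $k=0,p_i,\dots,T-p_i$ proves (3.2). ∎

**Remark.** For $k\ge1$ we have

$$y_{i,k}=w_k+\theta_{i,k}(w_k-w_{k-1}),\qquad\theta_{i,k}=\alpha_{i,k}\frac{(k-1)^2}{2k-1},$$

and $\theta_{i,k}\to p_i$ as $k\to\infty$. The constant in (3.2) does not depend on the number of different periods, because (2.1) telescopes along every partition of the time axis.

### 3.2. Multirate inertial viscosity algorithm for forward–backward families

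We first replace each operator by a smooth convex inequality.

**Lemma 3.1.** *Let $\{S_i\}$ be a forward–backward family, let $I$ be a finite set of indices, and let $n_i$, $i\in I$, be powers of two. With at most $3\sum_{i\in I}n_i$ calls, one can compute a point $w\in\bigcap_{z\in\Gamma}B_z$ such that*

$$\|w-S_iw\|\le\frac{19\operatorname{dist}(u,\Gamma)}{n_i}\qquad(i\in I).\tag{3.3}$$

*Proof.* If $I=\emptyset$, take $w=u$. Otherwise put $R=\operatorname{dist}(u,\Gamma)$ and $\Phi_i=\varphi_i+\psi_i$. Let $z_i$ be the result of $n_i$ FISTA steps for $\Phi_i$. By Lemma 2.3,

$$\Delta_i:=\Phi_i(z_i)-\min\Phi_i\le4R^2/n_i^2.$$

One more call gives $\varphi_i(z_i)$ and $b_i:=\nabla\varphi_i(z_i)$. Define

$$g_i(x)=\varphi_i(x)+\min_p\Big\{\psi_i(p)+\langle b_i,p-x\rangle+\tfrac12\|p-x\|^2\Big\}-\Phi_i(z_i).$$

The minimum is attained at $p=\operatorname{prox}_{\psi_i}(x-b_i)$. By Lemma 2.2(2), $g_i$ is convex with $3$-Lipschitz gradient, and one call evaluates $g_i$ and $\nabla g_i$. Taking $p=x$ shows that $g_i\le0$ on $\Gamma$.

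Run Algorithm 1 with $Q_0=\mathcal H$, $T=\max n_i$ and $p_i=T/n_i$, and put $w=w_T$. Index $i$ has received at most $2n_i+1$ calls. Since $\Gamma\subset Q_T$, Theorem 3.1 gives $w\in B_z$ for all $z\in\Gamma$, and $g_i(w)\le6R^2/n_i^2$.

Fix $i$ and drop it from the notation. Choose $z^*\in\Gamma$ and put $b^*=\nabla\varphi(z^*)$. Then $-b^*\in\partial\psi(z^*)$. Together with Lemma 2.2(1), this gives, for all $x$ and $p$,

$$\varphi(x)+\psi(p)-\min\Phi\ge\tfrac14\|\nabla\varphi(x)-b^*\|^2+\langle b^*,x-p\rangle.\tag{3.4}$$

The choice $x=p=z_i$ yields $\|b-b^*\|^2\le4\Delta$.

Next take $x=w$ and $p=\operatorname{prox}_\psi(w-b)$, and write $a=\nabla\varphi(w)-b^*$ and $d=w-p$. By (3.4),

$$g(w)+\Delta\ge\tfrac14\|a\|^2+\langle b^*-b,d\rangle+\tfrac12\|d\|^2\ge\tfrac14\big(\|a\|^2+\|d\|^2\big)-4\Delta.$$

The proximal mapping is nonexpansive, so $\|w-Sw\|\le\|d\|+\|a\|+\|b-b^*\|$. Therefore

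$$\|w-Sw\|^2\le3\big(4g(w)+24\Delta\big)\le360R^2/n^2,$$

which implies (3.3). ∎

Now let $v:\mathcal H\to\mathcal H$ be a contraction with constant $\eta\in[0,1)$.

---

**Algorithm 2: Multirate Inertial Viscosity Algorithm**

**Initialization:** Take $t_0\in\mathcal H$ and positive numbers $c_i$ with $\sum_i1/c_i\le1$. Let $h_i$ be the least power of two with $h_i\ge c_i$.

**Stage $s=0,1,\dots$:** Apply the procedure of Lemma 3.1 with

$$u=v(t_s),\qquad I=\{i:h_i\le2^s\},\qquad n_i=2^s/h_i.$$

Call the result $t_{s+1}$.

---

**Theorem 3.2.** *For every forward–backward family, the sequence $\{t_s\}$ converges strongly to the point $f$ with $f=P_\Gamma v(f)$. Put*

$$\rho=\max\Big\{\|t_0-f\|,\ \frac{\|v(f)-f\|}{1-\eta}\Big\}.$$

*If $t^{(N)}$ is the latest iterate available after $N\ge1$ calls, then*

$$\|t^{(N)}-S_it^{(N)}\|\le\frac{456\,\rho\,c_i}{N}\qquad\text{for every }i.\tag{3.5}$$

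*Proof.* The point $f$ exists and is unique by the contraction principle. Since $t_{s+1}$ lies in the ball with diameter $[v(t_s),f]$,

$$\|t_{s+1}-f\|^2\le\langle v(t_s)-f,\ t_{s+1}-f\rangle.\tag{3.6}$$

Hence

$$\|t_{s+1}-f\|\le\|v(t_s)-f\|\le\eta\|t_s-f\|+\|v(f)-f\|.$$

By induction, $\|t_s-f\|\le\rho$ and $\|v(t_s)-f\|\le\rho$ for all $s$.

We claim that

$$\|t_{s+1}-S_it_{s+1}\|\le19\rho h_i2^{-s}\qquad\text{for every }i.\tag{3.7}$$

If $h_i\le2^s$, this is (3.3). Otherwise it holds because the left side is at most $2\|t_{s+1}-f\|\le2\rho$.

Stage $s$ uses at most $3\cdot2^s\sum_i1/h_i\le3\cdot2^s$ calls. Thus $t^{(N)}=t_s$ implies $N<6\cdot2^s$. For $s\ge1$, (3.5) follows from (3.7) and $h_i<2c_i$. For $s=0$ it follows from the bound $2\rho$.

By (3.7) and Lemma 2.2(4), every weak cluster point of $\{t_s\}$ lies in $\Gamma$. Consequently

$$\limsup_{s\to\infty}\langle v(f)-f,t_s-f\rangle\le0.$$

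Put $D=\limsup\|t_s-f\|$. Writing $v(t_s)-f=(v(t_s)-v(f))+(v(f)-f)$ in (3.6), we obtain $D^2\le\eta D^2$. Hence $D=0$. ∎

The algorithm needs neither $\rho$, nor the optimal values, nor the horizon $N$. No compatibility assumption on the family, such as condition (Z) in [10], is required.

### 3.3. Optimality of the rates

The next lemma is the core of the lower bound. In its application, $Z_i$ is the set of times at which index $i$ is called.

**Lemma 3.2.** *Let $m\ge2$, $r_1\ge\dots\ge r_m>0$ and $\Sigma=r_2+\dots+r_m$. Let $Z_1,\dots,Z_m$ be pairwise disjoint subsets of $\{1,\dots,N\}$. There are Lipschitz functions $\xi_i\ge0$ on $[0,N]$ with $\sum_i\xi_i=1$, $\xi_i=0$ on $Z_i$, and*

$$\sum_{i=1}^m\frac{\|\xi_i'\|_{L^2(0,N)}}{r_i}\le\frac{2^{17}\sqrt N}{\Sigma}.\tag{3.8}$$

*Proof.* We hand out the unit mass group by group, beginning with the smallest $r_i$. Each group takes what the previous groups have left. Distances to the empty set are understood to be $+\infty$.

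**Step 1: The groups.** Divide $(0,\Sigma]$, from left to right, into intervals $J_2,\dots,J_m$ of lengths $r_2,\dots,r_m$. Put $\mu_k=2^{-k}\Sigma$, and let $K\ge0$ be the least integer with $\mu_{K+1}<8r_2$. For $1\le k\le K$ and $2\le i\le m$, define

$$\omega_{i,k}=\frac{|J_i\cap(\mu_k,2\mu_k]|}{\mu_k},\qquad\tau_{i,k}=\frac{16^{-k}\mu_k}{r_i}=\frac{32^{-k}\Sigma}{r_i}.$$

Since $\mu_k\ge8r_2$, we have

$$\sum_i\omega_{i,k}=1,\qquad\omega_{i,k}\le\tfrac18,\qquad\omega_{i,k}\tau_{i,k}\le16^{-k},\qquad\tau_{i,k}\ge8\cdot16^{-k}.\tag{3.9}$$

The scale $\tau_{i,k}$ is nondecreasing in $i$. If $l<k$, $\omega_{j,l}>0$ and $\omega_{i,k}>0$, then $j\ge i$, and hence

$$\tau_{j,l}\ge32^{k-l}\tau_{i,k}.\tag{3.10}$$

**Step 2: The functions.** Let $\Theta(s)=\max\{1-2s,0\}^2$. On $[0,\infty)$, this function is nonincreasing with values in $[0,1]$. Moreover $|\Theta'|\le4$, and $\Theta'$ is $8$-Lipschitz. Put

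$$\chi_{i,k}(t)=\min\Big\{1,\frac{\operatorname{dist}(t,Z_i)}{\tau_{i,k}}\Big\},\qquad s_{i,k}=\sum_{j\ge i}\omega_{j,k}\chi_{j,k},\qquad s_{m+1,k}=0.$$

Starting from $\beta_0=1$, define

$$\beta_k=\beta_{k-1}\Theta(s_{2,k}),\qquad\xi_{i,k}=\beta_{k-1}\big(\Theta(s_{i+1,k})-\Theta(s_{i,k})\big).$$

Then $\xi_{i,k}\ge0$, $\xi_{i,k}=0$ on $Z_i$, and $\sum_i\xi_{i,k}=\beta_{k-1}-\beta_k$.

If $\omega_{i,k}=0$, then $\xi_{i,k}=0$. Otherwise write $\omega=\omega_{i,k}$ and $\tau=\tau_{i,k}$. The following bounds hold almost everywhere.

- By monotonicity of the scales, $|s_{i+1,k}'|\le1/\tau$.
- The difference $\Theta(s_{i+1,k})-\Theta(s_{i,k})$ is at most $4\omega$, and its derivative is bounded by $8\omega/\tau+4\omega/\tau$.
- By (3.10), $|\beta_{k-1}'|\le4\sum_{l<k}32^{l-k}/\tau\le1/\tau$.

Therefore $|\xi_{i,k}'|\le16\omega/\tau$.

Let $E_k=\{t\in[0,N]:\beta_k(t)>0\}$. A Lipschitz function has derivative zero almost everywhere on its zero set, so $\xi_{i,k}'=0$ almost everywhere outside $E_{k-1}$. Thus

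$$\sum_i\frac{\|\xi_{i,k}'\|_2}{r_i}\le\frac{16\cdot32^k\,|E_{k-1}|^{1/2}}{\Sigma}.\tag{3.11}$$

**Step 3: The sets $E_k$ are small.** We prove that

$$|E_k|\le4096^{1-k}N\qquad(0\le k\le K).\tag{3.12}$$

This is clear for $k=0$. Fix $k\ge1$ and omit it from the subscripts of $\omega$ and $\tau$. Put $A_i=\{t:\operatorname{dist}(t,Z_i)<\tau_i\}$ and

$$X=\sum_{i>j>l}\omega_i\omega_j\omega_l\,\mathbf 1_{A_i\cap A_j\cap A_l}.$$

If $t\in E_k$, then $s_{2,k}(t)<1/2$. So the indices with $t\in A_i$ have total weight greater than $1/2$. Each weight is at most $1/8$, whence

$$X(t)\ge\tfrac16\cdot\tfrac12\cdot\tfrac38\cdot\tfrac14=\tfrac1{128}.$$

To estimate $\int X$, sum over triples $z\in Z_i$, $z'\in Z_j$, $z''\in Z_l$, with $i>j>l$, whose neighbourhoods of radii $\tau_i\ge\tau_j\ge\tau_l$ have a common point. Such a triple contributes at most $2\tau_l\omega_i\omega_j\omega_l$, and it satisfies

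$$0<|z'-z''|<2\tau_j,\qquad0<|z-z'|<2\tau_i.$$

Because the sets $Z_i$ are disjoint, each integer determines its index. There are at most $4\tau_j$ choices of $z''$ given $z'$, at most $4\tau_i$ choices of $z'$ given $z$, and at most $N$ choices of $z$. Summing in this order and using (3.9), we get

$$\int X\le(2\cdot16^{-k})(4\cdot16^{-k})^2N=32\cdot4096^{-k}N.$$

This proves (3.12). By (3.11), group $k$ therefore contributes at most $2^{16-k}\sqrt N/\Sigma$ to the left side of (3.8).

**Step 4: The remaining mass.** Let $\chi(t)=\min\{1,\operatorname{dist}(t,Z_2)\}$. It equals $0$ on $Z_2$ and $1$ on $Z_1$. Define

$$\xi_1=\beta_K(1-\chi),\qquad\xi_2=\beta_K\chi+\sum_k\xi_{2,k},\qquad\xi_i=\sum_k\xi_{i,k}\quad(i\ge3).$$

These functions are nonnegative, vanish on the required sets, and sum to one.

By (3.9), $|\beta_K'|\le\frac12\sum_{k=1}^K16^k\le16^K$. So the derivatives of $\beta_K\chi$ and $\beta_K(1-\chi)$ are bounded by $2\cdot16^K$, and they vanish almost everywhere outside $E_K$. The choice of $K$ gives $1/r_1\le1/r_2<2^{K+4}/\Sigma$. These two terms thus contribute at most

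$$4\cdot16^K\cdot64^{1-K}\cdot2^{K+4}\,\frac{\sqrt N}{\Sigma}\le2^{12}\frac{\sqrt N}{\Sigma}.$$

Adding the contributions of the groups gives (3.8). ∎

**Theorem 3.3.** *Let $\mathcal H$ be infinite-dimensional, $m\ge2$, and $0<\varepsilon_1\le\dots\le\varepsilon_m\le R/2$. Suppose that a deterministic method has the following property. For all closed affine subspaces $C_1,\dots,C_m$ with $\operatorname{dist}(u,\bigcap_iC_i)\le R$, it evaluates at most $N$ projections onto them and returns $x$ with $\operatorname{dist}(x,C_i)\le\varepsilon_i$ for all $i$. Then*

$$N\ge2^{-20}\sum_{i=2}^m\frac R{\varepsilon_i}.\tag{3.13}$$

*Proof.* Assume $u=0$. A method that makes no calls fails on a hyperplane at distance $R$ whose normal is orthogonal to its output. So we may suppose that it makes exactly $N\ge1$ calls.

We choose orthonormal vectors $e_0,\dots,e_N$ while the method runs. The vector $e_0$ is arbitrary. After the $t$-th call has been answered, $e_t$ is chosen orthogonal to the points of calls $1,\dots,t$. The vector $e_N$ is also chosen orthogonal to the output.

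Identify $e_t$ with $\mathbf 1_{(t,t+1)}$ for $t<N$, and $e_N$ with $N^{-1/2}\mathbf 1_{(N,2N)}$. This embeds their span isometrically in $L^2(0,2N)$. For $x\in\mathcal H$, let $\hat x$ be the step function representing the projection of $x$ onto this span.

Let $Z_i$ be the set of times at which index $i$ is called, and put $a=R/\sqrt{2N}$. Define $C_i$ as the set of all $x$ such that $\hat x$ is constant on each component of $(0,2N)\setminus Z_i$ and equals $a$ on the first component. The projection onto $C_i$ replaces $\hat x$ by $a$ on the first component and by its mean on each other component. It leaves the orthogonal complement of the span unchanged.

If $x$ is the point of call $t\in Z_i$, then $\hat x=0$ on $(t,2N)$. Hence $P_{C_i}x$ depends only on $x$, on $e_0,\dots,e_{t-1}$ and on $Z_i\cap[1,t]$. Each call can therefore be answered when it is made, consistently with the final sets. The vector representing the constant function $a$ has norm $R$ and belongs to every $C_i$.

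Let $\phi$ be the step function of the output, and $\phi_i$ that of its projection onto $C_i$. Then

$$\|\phi-\phi_i\|_2\le\varepsilon_i,\qquad\phi=0\ \text{ on }(N,2N).$$

Apply Lemma 3.2 with $r_i=R/\varepsilon_i$. Extend each $\xi_i$ affinely to $[N,2N]$ so that $\xi_i(2N)=0$. Integrating over the components of $(0,2N)\setminus Z_i$ gives $\int\phi_i\xi_i'=-a\,\xi_i(0)$. Also $\sum_i\int\phi\,\xi_i'=0$, because $\sum_i\xi_i'=0$ on $(0,N)$. Consequently

$$\frac R{\sqrt{2N}}=\sum_i\int_0^{2N}(\phi-\phi_i)\xi_i'\le\sum_i\varepsilon_i\Big(\|\xi_i'\|_{L^2(0,N)}+\frac{\xi_i(N)}{\sqrt N}\Big)\le\frac{2^{17}R\sqrt N}{\Sigma}+\frac R{2\sqrt N}.$$

Since $1/\sqrt2-1/2>1/8$, this proves (3.13). ∎

We can now prove the criterion announced in the introduction.

**Theorem 3.4.** *Let $\mathcal H$ be infinite-dimensional, and let $c_1,c_2,\dots$ be positive numbers. The following are equivalent.*

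1. *There is a constant $C$ such that, for every $N\ge1$, some deterministic method with at most $N$ calls achieves (1.2) for every starting point and every forward–backward family.*
2. *The same holds for every countable family of projections onto closed affine subspaces with a common point.*
3. $\sum_i1/c_i<\infty$.

*Proof.* Assume (3). After rescaling the $c_i$, apply Theorem 3.2 with $t_0=u$ and $v\equiv u$. Then $\rho=\operatorname{dist}(u,\Gamma)$, and (1) follows.

To see that (1) implies (2), take $\varphi_i=0$ and let $\psi_i$ be the indicator function of $C_i$. A call then gives exactly one projection.

Assume (2). Fix a finite set $I$ of at least two indices, and let $S_i$ be the identity for $i\notin I$. For large $N$, Theorem 3.3 applies with $R=1$ and $\varepsilon_i=Cc_i/N$, $i\in I$. It gives

$$\sum_{i\in I}\frac1{c_i}-\max_{i\in I}\frac1{c_i}\le2^{20}C.$$

Applied to two-element sets, this shows that $\sup_i1/c_i<\infty$. Applied to all $I$, it then proves (3). ∎

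**Remark.** Suppose that $\operatorname{dist}(u,\Gamma)\le R$ and $\varepsilon_1=\varepsilon_2\le\dots\le\varepsilon_m\le R/2$. By Lemma 3.1 and Theorem 3.3, in infinite dimension the optimal deterministic number of calls for reaching $\|x-S_ix\|\le\varepsilon_i$, $i\le m$, is of order $\sum_iR/\varepsilon_i$. The implied constants are absolute.

### 3.4. Lazy averaging algorithm for nonsmooth inequalities

Without smoothness, the proof of Theorem 3.1 fails. We replace the fixed periods by a rule that decides when each index should be examined again.

Let $Q_0\ni u$ be closed and convex, and let $\Gamma\subset Q_0$ be a possibly empty set. Let $g_1,\dots,g_m$ be convex and $1$-Lipschitz. A *test* of index $i$ at $x$ returns $g_i(x)$. If this value is positive, the test also returns a closed half-space $H\supset\Gamma$, possibly empty, with $\operatorname{dist}(x,H)\ge g_i(x)$. When $g_i\le0$ on $\Gamma$, a subgradient at $x$ supplies such a half-space.

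---

**Algorithm 3: Lazy Averaging Algorithm**

**Initialization:** Take $R>0$ and $0<\varepsilon_1\le\dots\le\varepsilon_m$. Put $n_i=\lceil14R/\varepsilon_i\rceil$, $K=n_1$, $\theta_i=n_i/(2K)$, $Q=Q_0$ and $x=u$.

**Tests:** Every test is made at the current point $x$. It *passes* if $g_i(x)\le\varepsilon_i/2$. Otherwise set $Q\leftarrow Q\cap H$ and $x\leftarrow P_Qu$, and stop if $Q=\emptyset$ or $\pi(x)>R^2$.

**Step 1:** For each $i$ in turn, test $i$ until it passes. Then set $q_i=x$, $y_i=0$ and $\sigma_i=R^2$.

**Step 2:** For $k=1,\dots,K$, perform (a) and (b).

(a) As long as some index satisfies

$$\langle y_i,x-q_i\rangle+\pi(x)-\pi(q_i)>\sigma_i,\tag{3.14}$$

test the least such index. If it passes, *renew* it by setting, in this order,

$$y_i\leftarrow y_i-(x-q_i),\qquad q_i\leftarrow x,\qquad\sigma_i\leftarrow2\sigma_i.$$

(b) Record $x_k=x$. For every $i$, record $q_{i,k}=q_i$ and set

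$$y_i\leftarrow y_i+\theta_i(x-q_i),\qquad\sigma_i\leftarrow(1-\theta_i)\sigma_i.$$

**Output:** $\bar x=\frac1K\sum_kx_k$.

---

**Theorem 3.5.** *Algorithm 3 makes at most*

$$1+\frac{4R^2}{\varepsilon_1^2}+\sum_{i=1}^m\Big(\frac{14R}{\varepsilon_i}+3\Big)\tag{3.15}$$

*tests. If it stops early, then $\Gamma$ has no point within distance $R$ of $u$. Otherwise $\bar x\in Q_0$ and $g_i(\bar x)\le\varepsilon_i$ for every $i$.*

*Proof.* The assertion about stopping follows from $\Gamma\subset Q$. By (2.1), every failed test that does not stop the algorithm increases $\pi(x)$ by more than $\varepsilon_1^2/4$. So at most $1+4R^2/\varepsilon_1^2$ tests fail.

Fix $i$ and omit the subscript. We claim that, from its initialization onwards,

$$\tfrac12\|y\|^2+\sigma\le R^2+\tfrac32\pi(q).\tag{3.16}$$

This holds initially. Write $d=x-q$ and $\delta=\pi(x)-\pi(q)$, so that $\|d\|^2\le\delta$ by (2.1).

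At a renewal, (3.14) shows that the left side of (3.16) changes by

$$-\langle y,d\rangle+\tfrac12\|d\|^2+\sigma\le\tfrac32\delta.$$

This is the change of the right side. In (b), condition (3.14) fails, so the left side changes by

$$\theta\langle y,d\rangle+\tfrac12\theta^2\|d\|^2-\theta\sigma\le-\theta\delta+\tfrac12\theta^2\delta\le0.$$

The claim follows. In particular, $\sigma\le\frac52R^2$ and $\|y\|\le\sqrt5R$ throughout.

Since $0<\theta\le1/2$, we have $1-\theta\ge4^{-\theta}$. After $\nu$ renewals, therefore,

$$\sigma\ge2^\nu(1-\theta)^KR^2\ge2^{\nu-n}R^2.$$

Hence $\nu\le n+1$, and at most $n+2$ tests of this index pass. This proves termination and (3.15).

Suppose that the algorithm does not stop early, and let $q^{\rm in}$ be the initial value of $q$. At the end,

$$y=\theta\sum_{k=1}^K(x_k-q_{i,k})-(q-q^{\rm in}),$$

and $\|q-q^{\rm in}\|\le R$ by (2.1). The mean $\bar q=\frac1K\sum_kq_{i,k}$ thus satisfies

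$$\|\bar x-\bar q\|\le\frac{(\sqrt5+1)R}{\theta K}\le\frac{7R}n\le\frac{\varepsilon_i}2.$$

Every $q_{i,k}$ passed a test, so $g_i(\bar q)\le\varepsilon_i/2$ by convexity. The Lipschitz condition gives $g_i(\bar x)\le\varepsilon_i$. Finally, $\bar x\in Q_0$ by convexity. ∎

## 4. Applications

In this section $\mathcal H$ is infinite-dimensional and $m\ge2$. *Complexity* means the least worst-case number of calls of a deterministic method. All implied constants are absolute.

### 4.1. Constrained convex minimization

Let $D$ be the closed ball of radius $R$ about $u$. Consider

$$\min_{x\in D}h(x),\qquad h=\max_{1\le i\le m}h_i,\tag{4.1}$$

where the $h_i$ are convex on $\mathcal H$. A call returns the value and a subgradient of one $h_i$. We seek $x\in D$ with $h(x)\le\min_Dh+\varepsilon$.

**Theorem 4.1.** *Suppose that $\nabla h_i$ is $L_i$-Lipschitz, with $L_1\ge\dots\ge L_m$, and that $\varepsilon\le L_mR^2/8$. Then the complexity of (4.1) is of order*

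$$\sum_{i=1}^m\sqrt{L_iR^2/\varepsilon}.$$

*Proof.* We maintain an interval $[b,b+\delta]$ containing $\min_Dh$, together with a point of $D$ whose value is at most $b+\delta$. Calling all functions at $u$ gives such an interval, with $\delta=R\max_i\|\nabla h_i(u)\|$.

While $\delta>\varepsilon$, put $\ell=b+\delta/3$. Run Algorithm 1 with $Q_0=D$ and $g_i=h_i-\ell$, taking for $n_i$ the least power of two with $n_i\ge1$ and $n_i^2\ge6L_iR^2/\delta$. If it stops early, then $\min_Dh\ge\ell$. Otherwise $h(w_T)\le\ell+\delta/3$. In either case $\delta$ can be replaced by $2\delta/3$.

The first evaluation of each $g_i$ is at $u$ and is already known. So a run needs at most $n_i-1\le2\sqrt{6L_iR^2/\delta}$ new calls to $h_i$. Summing the geometric series proves the upper bound.

For the lower bound, take $h_i=\frac{L_i}2\operatorname{dist}(\cdot,C_i)^2$. One projection simulates a call. Theorem 3.3, with $\varepsilon_i=\sqrt{2\varepsilon/L_i}$, gives the sum over $i\ge2$. The term $i=1$ is the classical lower bound $\Omega(\sqrt{L_1R^2/\varepsilon})$ for one smooth convex function [17]. ∎

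For comparison, Nesterov's minimax method [18, §2.3] uses $O(m\sqrt{L_1R^2/\varepsilon})$ calls.

### 4.2. The Douglas–Rachford splitting method

Every firmly nonexpansive mapping on $\mathcal H$ is the resolvent of a maximal monotone operator $A$ [2]. It is therefore the Douglas–Rachford operator of the pair $(A,0)$. The next theorem shows that the rate (1.2) does not extend to these operators, even when they are affine. Here a call is one evaluation of one $S_i$.

**Theorem 4.2.** *Let $\varepsilon_1=\varepsilon_2\le\dots\le\varepsilon_m\le R/2$. For affine nonexpansive mappings with $\operatorname{dist}(u,\Gamma)\le R$, the complexity of finding $x$ with $\|x-S_ix\|\le\varepsilon_i$ for all $i$ is of order*

$$\frac{R^2}{\varepsilon_1^2}+\sum_{i=1}^m\frac R{\varepsilon_i}.$$

*The lower bound holds already for affine firmly nonexpansive mappings.*

*Proof.* The function $g_i(x)=\frac12\|x-S_ix\|$ is convex and $1$-Lipschitz. When it is positive, the half-space $\{z:\|z-S_ix\|\le\|z-x\|\}$ contains $\Gamma$ and has distance $g_i(x)$ from $x$. Theorem 3.5, with tolerances $\varepsilon_i/2$, gives the upper bound.

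Theorem 3.3 gives the second term of the lower bound. For the first term, let $u=0$ and consider a method with $N\ge1$ calls. Choose orthonormal vectors $e_0,\dots,e_{N+1}$ as follows. For $1\le t\le N$, the vector $e_t$ is chosen when the $t$-th point is submitted, orthogonal to all points submitted so far. The vector $e_{N+1}$ is orthogonal to all these points and to the output.

Let $U$ map $e_j$ to $e_{j+1}$ for $j\le N$, map $e_{N+1}$ to $e_0$, and fix the orthogonal complement. Put $S_1=(I+U)/2$. Let $S_2$ be the projection onto $\{x:\langle x,e_0\rangle=a\}$, where $a=R/\sqrt{N+2}$, and let the remaining mappings be the identity.

The answer to call $t$ involves only the submitted point and $e_0,\dots,e_t$, so the construction is consistent. The common fixed point $a\sum_je_j$ has norm $R$. The output $x$ satisfies

$$\langle x-S_1x,e_0\rangle=\tfrac12\langle x,e_0\rangle,\qquad\|x-S_2x\|=|\langle x,e_0\rangle-a|.$$

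Thus $a\le3\varepsilon_1$, and $3N\ge N+2\ge R^2/(9\varepsilon_1^2)$. ∎

### 4.3. Nonsmooth convex optimization

**Theorem 4.3.** *Suppose that all $h_i$ in (4.1) are $L$-Lipschitz and that $\varepsilon\le LR/2$. Then the complexity of (4.1) is of order*

$$\frac{L^2R^2}{\varepsilon^2}+\frac{mLR}{\varepsilon}.$$

*Proof.* Use the interval search from the proof of Theorem 4.1, starting with $\delta=LR$. At level $\ell=b+\delta/3$, run Algorithm 3 with

$$Q_0=D,\qquad\Gamma=\{x\in D:h(x)\le\ell\},\qquad g_i=\frac{h_i-\ell}L,\qquad\varepsilon_i=\frac\delta{3L}.$$

It either shows that $\min_Dh\ge\ell$ or returns a point of $D$ with value at most $\ell+\delta/3$. By (3.15), a run costs $O(L^2R^2/\delta^2+mLR/\delta)$ calls. Summing over the geometrically decreasing values of $\delta$ gives the upper bound.

Theorem 3.3, applied to $h_i=L\operatorname{dist}(\cdot,C_i)$, gives the lower bound $\Omega(mLR/\varepsilon)$. The bound $\Omega(L^2R^2/\varepsilon^2)$ is classical for one Lipschitz convex function [17]. ∎

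In particular, for $m\le LR/\varepsilon$, minimizing the maximum of $m$ functions takes the same order of calls as minimizing one. The upper bounds of this section remain valid in finite dimension, and those for (4.1) hold for every closed convex subset of the ball that contains $u$.

## 5. Conclusions

For countable forward–backward families in infinite-dimensional Hilbert spaces, the rates $c_i/N$ are attainable by a deterministic method exactly when $\sum_i1/c_i<\infty$. One strongly convergent inertial viscosity algorithm attains them for all $i$ and $N$ simultaneously. The same lower bound, together with Algorithms 1 and 3, gives the optimal order of calls for the affine families and minimax problems of Section 4.

The lower bounds concern deterministic methods only. The counts do not include the work of projecting onto the sets $Q$, which requires no further calls. Algorithm 2 uses function values, gradients and proximal points separately; we do not know whether evaluations of the composed operators $S_i$ alone suffice for (1.2).
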